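# A Short Proof for the hbreg Estimator by Deleting Cases

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper derives the main theorem of Olive and Hawkins on the `hbreg` regression estimator from one elementary inequality. If the clean data are in general position, `hbreg` inherits high breakdown from one of its components. It equals its classical component with probability tending to one if that component and the LMS, LTS or LTA estimator are consistent, the predictors are tight, and the errors satisfy a mild nondegeneracy condition. The original statement leaves out the last two conditions, and examples show that neither can be dropped.

**KEY WORDS:** Asymptotic Equivalence; Breakdown; LMS; LTA; LTS.

## 1. INTRODUCTION

How much theory does it take to show that an easily computed regression estimator can be both high breakdown and efficient? Olive and Hawkins (2011) proposed the `hbreg` estimator, which keeps a classical fit such as least squares (OLS) unless a competing fit improves a trimmed criterion by a fixed factor. Their Theorem 3 says that `hbreg` is high breakdown and asymptotically equivalent to the classical fit, provided that this fit and the exact minimizer of the criterion are consistent. This paper obtains both conclusions by deleting cases from a set.

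The *multiple linear regression model* is $Y_i=\mathbf x_i^T\boldsymbol\beta+e_i$ for $i=1,\dots,n$, where the dimension $p$ of $\boldsymbol\beta$ is fixed and $n\ge 2p$. A fit $\mathbf b$ has residual vector $\mathbf r(\mathbf b)=\mathbf Y-\mathbf X\mathbf b$, with ordered absolute entries $|r|_{(1)}\le\dots\le|r|_{(n)}$. Fix a coverage $c=c_n$ with $[n/2]\le c\le[n/2]+[(p+1)/2]$. The least trimmed absolute deviations, least trimmed squares and least median of squares criteria are

$$Q_{LTA}(\mathbf b)=\sum_{i=1}^c|r|_{(i)},\qquad Q_{LTS}(\mathbf b)=\sum_{i=1}^c|r|_{(i)}^2,\qquad Q_{LMS}(\mathbf b)=|r|_{(c)}^2.$$

Let $Q_L$ be any one of them, and let $\hat{\boldsymbol\beta}_L$ minimize $Q_L$.

The *breakdown value* of an estimator is the least fraction $d/n$ such that the estimator is unbounded over all replacements of $d$ clean cases by arbitrary cases. The estimator is *high breakdown* if the limit inferior of this fraction is at least $1/2$. The data are in *general position* if every $p$ of the $\mathbf x_i$ are linearly independent.

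Oldford (1983) gave an easily computed regression estimator with 50% breakdown. He and Wang (1996) switched between an efficient estimator and a high breakdown estimator of multivariate location and scatter. For `hbreg`, the only earlier proof we know is that of Olive and Hawkins (2011); see also Olive (2017). That proof is brief on the page because it rests on two separate results. One is the characterization of high breakdown by a bounded median residual, taken from Olive (2005). The other is asserted without proof: the normalized criterion at a consistent estimator is asymptotically the same as at $\boldsymbol\beta$. The usual route to such a result is to define a population criterion, prove that it is continuous, and prove a uniform law of large numbers. Zuo (2023) follows this route for LTS, using densities and second moments.

We keep the idea of Olive and Hawkins of comparing every candidate with $\hat{\boldsymbol\beta}_L$, and replace both supporting results by one deterministic inequality. The inequality treats the three criteria together. No population criterion, uniform law, moment or density is needed.

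The original statement puts no conditions on the predictors or errors, and its equivalence claim is false in that generality. Conditions (X) and (E) below repair the statement. For iid cases, (X) is automatic and (E) is necessary, so the proof covers every iid model for which the original hypotheses hold and the original claim is true.

Section 2 gives the inequality and Section 3 proves the theorem. Section 4 shows why the two conditions are needed, and is not used in the proof.

## 2. THEORY FOR THE TRIMMED CRITERIA

Each criterion is a norm minimized over sets of cases. For $\mathbf v\in\mathbb R^n$, let $\|\mathbf v\|_s=(n^{-1}\sum_i|v_i|^s)^{1/s}$ for $s=1,2$, and let $\|\mathbf v\|_\infty=\max_i|v_i|$. Use $s=1$ for LTA, $s=2$ for LTS and $s=\infty$ for LMS. Let $\mathbf v_S$ be $\mathbf v$ with the entries outside $S$ set to zero, and define

$$T_h(\mathbf v)=\min_{|S|\ge h}\|\mathbf v_S\|_s,\qquad q(\mathbf b)=T_c(\mathbf r(\mathbf b)).$$

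The minimum is attained by keeping the $h$ entries of smallest absolute value. Thus $Q_{LTA}=nq$, $Q_{LTS}=nq^2$ and $Q_{LMS}=q^2$.

**Lemma 1.** If $|u_i-v_i|\le\epsilon$ for all but at most $k$ indices, where $\epsilon\ge0$ and $k\le h\le n$, then

$$T_{h-k}(\mathbf u)\le T_h(\mathbf v)+\epsilon. \tag{1}$$

**Proof.** Delete the exceptional indices from a set that attains $T_h(\mathbf v)$. The remaining set $S$ has at least $h-k$ elements, and $\|\mathbf u_S\|_s\le\|\mathbf v_S\|_s+\epsilon\le T_h(\mathbf v)+\epsilon$. □

Inequality (1) is a form of the familiar subadditivity of best $m$-term approximation errors; see DeVore (1998) for that subject. Treating small changes in many cases together with large changes in a few goes back to Hampel (1971). Here the exceptional cases will first be the outliers, and then the cases whose predictors are large enough to magnify a small estimation error.

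## 3. THE HBREG ESTIMATOR

The estimator uses a constant $a>1$ and three fits:

- a classical estimator $\hat{\boldsymbol\beta}_C$, such as OLS;
- an arbitrary estimator $\hat{\boldsymbol\beta}_A$, chosen in practice for outlier detection;
- a high breakdown estimator $\hat{\boldsymbol\beta}_B$.

The `hbreg` estimator $\hat{\boldsymbol\beta}_H$ is the fit corresponding to the least of $Q_L(\hat{\boldsymbol\beta}_C)$, $aQ_L(\hat{\boldsymbol\beta}_A)$ and $aQ_L(\hat{\boldsymbol\beta}_B)$, with any rule for ties. Equivalently, it compares

$$q(\hat{\boldsymbol\beta}_C),\qquad \lambda q(\hat{\boldsymbol\beta}_A),\qquad \lambda q(\hat{\boldsymbol\beta}_B),$$

where $\lambda=a$ for LTA and $\lambda=\sqrt a$ for LTS and LMS.

Let $G_n(t)$ be the fraction of cases with $|e_i|\le t$. The large sample result uses two conditions.

**(X)** The predictors are tight: $\lim_{M\to\infty}\limsup_n n^{-1}\sum_iP(\|\mathbf x_i\|>M)=0$.

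**(E)** For each $t$, $G_n(t)\to G(t)$ in probability, where $G$ is a distribution function with $G(0)<1/2$. If the criterion is LMS, then $G$ has a unique median.

Condition (X) holds for any identically distributed predictors, and for any fixed or random design with $\mathbf X^T\mathbf X/n=O_P(1)$. The convergence in (E) holds for all iid or stationary ergodic errors. All of (E) holds for iid errors with a unimodal density. The errors may depend on the predictors, and the model need not contain a constant.

**Theorem 1.** i) Suppose the clean data are in general position and $d\le\min(c-p,\,n-c)$. If $\hat{\boldsymbol\beta}_B$ is bounded over all replacements of $d$ cases, then so is $\hat{\boldsymbol\beta}_H$. Hence $\hat{\boldsymbol\beta}_H$ is high breakdown whenever $\hat{\boldsymbol\beta}_B$ is.

ii) Suppose (X) and (E) hold, and that $\hat{\boldsymbol\beta}_C$ and $\hat{\boldsymbol\beta}_L$ converge in probability to $\boldsymbol\beta$. Then $P(\hat{\boldsymbol\beta}_H=\hat{\boldsymbol\beta}_C)\to1$.

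**Proof.** i) Let primes mark the criterion and estimators computed from the contaminated data, while $\mathbf r(\cdot)$ still denotes residuals for the clean data. Applying (1) twice with $\epsilon=0$ and $k=d$, with the selection rule in between, gives

$$T_{c-d}\big(\mathbf r(\hat{\boldsymbol\beta}_H')\big)\le q'(\hat{\boldsymbol\beta}_H')\le\lambda q'(\hat{\boldsymbol\beta}_B')\le\lambda T_{c+d}\big(\mathbf r(\hat{\boldsymbol\beta}_B')\big). \tag{2}$$

The right side is bounded because $\hat{\boldsymbol\beta}_B'$ is. Since $c-d\ge p$, some $p$ clean cases have absolute residuals from $\hat{\boldsymbol\beta}_H'$ below a bound that does not depend on the replacement. By general position, $\hat{\boldsymbol\beta}_H'$ is an affine function of these $p$ residuals. There are finitely many sets of $p$ clean cases, so $\hat{\boldsymbol\beta}_H'$ is bounded. The last claim follows since $\min(c-p,n-c)/n\to1/2$.

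ii) Limits are in probability, and "whp" means with probability tending to one. Put

$$\epsilon=\max\big(\|\hat{\boldsymbol\beta}_C-\boldsymbol\beta\|,\ \|\hat{\boldsymbol\beta}_L-\boldsymbol\beta\|\big)^{1/2},\qquad k=\#\{i:\epsilon\|\mathbf x_i\|>1\}.$$

Then $\epsilon\to0$. Also $k/n\to0$ by (X), because $E(k/n)\le P(\epsilon>1/M)+n^{-1}\sum_iP(\|\mathbf x_i\|>M)$ for every $M>0$. Outside these $k$ cases, the residuals of both estimators differ from $e_i$ by at most $\epsilon^2\|\mathbf x_i\|\le\epsilon$. Applying (1) twice gives, whp,

$$T_{c-k}(\mathbf e)-\epsilon\le q(\hat{\boldsymbol\beta}_L)\le q(\hat{\boldsymbol\beta}_C)\le T_{c+k}(\mathbf e)+\epsilon. \tag{3}$$

The two ends of (3) differ by $o_P(1)$. To see this, note that $(c\pm k)/n\to1/2$ and that $|e|_{(j)}\le t$ exactly when $G_n(t)\ge j/n$. For LMS, it follows that both $T_{c\pm k}(\mathbf e)=|e|_{(c\pm k)}$ tend to the median of $G$. For LTA and LTS, it follows that $|e|_{(c+k)}=O_P(1)$, and the triangle inequality gives

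$$0\le T_{c+k}(\mathbf e)-T_{c-k}(\mathbf e)\le(2k/n)^{1/s}|e|_{(c+k)}\to0.$$

The two ends also stay away from zero. Since $G(0)<1/2$, there is a $\delta>0$ with $G(\delta)<1/2-\delta$. Then whp every set of $c-k$ cases contains at least $\delta n$ cases with $|e_i|>\delta$, so $T_{c-k}(\mathbf e)\ge\delta^2$.

Therefore $q(\hat{\boldsymbol\beta}_C)/q(\hat{\boldsymbol\beta}_L)\to1$. So whp

$$q(\hat{\boldsymbol\beta}_C)<\lambda q(\hat{\boldsymbol\beta}_L)\le\lambda\min\big(q(\hat{\boldsymbol\beta}_A),\,q(\hat{\boldsymbol\beta}_B)\big),$$

and $\hat{\boldsymbol\beta}_C$ is selected. □

Under the conditions of ii), `hbreg` has the same rate and limiting distribution as $\hat{\boldsymbol\beta}_C$. Condition (X) served only to produce $\epsilon$ and $k$. It can be omitted whenever the fitted values of both estimators are within some $\epsilon=o_P(1)$ of $\mathbf x_i^T\boldsymbol\beta$ outside $k=o_P(n)$ cases.

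The proof of i) also shows that any estimator with bounded $q'$ is bounded. This verifies the practical $\hat{\boldsymbol\beta}_B$ recommended by Olive and Hawkins. That estimator starts from OLS on the $c$ cases with responses nearest the median response. It then applies *concentration* steps, each of which refits OLS to the $c$ cases with the smallest absolute residuals.

Take $d$ as in i), so that $d<n/2$, and let $K=\max_i|Y_i|$ for the clean data. The contaminated median lies in $[-K,K]$, and at least $n-d\ge c$ responses lie within $2K$ of it. The selected responses therefore lie in $[-3K,3K]$. Comparison with $\mathbf b=\mathbf 0$ shows that the start has $Q_{LTS}'\le9cK^2$. A concentration step cannot raise $Q'_{LTS}$, since it minimizes the sum of squares over the cases currently covered (Rousseeuw and Van Driessen 2006). Thus $q'(\hat{\boldsymbol\beta}_B')\le3K\sqrt c$ for all three criteria, and $\hat{\boldsymbol\beta}_B$ is high breakdown.

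With this $\hat{\boldsymbol\beta}_B$ and a constant in the model, the breakdown value of `hbreg` tends to exactly $1/2$. Indeed, change $\max(c,\,n-c+p)$ responses to a common value $M$. Then $q'(\hat{\boldsymbol\beta}_B')=0$, so $q'(\hat{\boldsymbol\beta}_H')=0$. Hence `hbreg` passes through at least $p$ of the changed cases, and its intercept is the arbitrary number $M$.

## 4. THE NEED FOR THE CONDITIONS

The first example shows that the recommended version of `hbreg` can fail to be equivalent to OLS when (E) is dropped. The second drops (X). Note that $\hat{\boldsymbol\beta}_L$ is an allowable choice of $\hat{\boldsymbol\beta}_B$, because $q'(\hat{\boldsymbol\beta}_L')\le q'(\mathbf 0)\le K$.

**Example 1.** Let $Y_i=\beta+e_i$, where the iid errors are $0$ with probability $0.6$ and standard normal otherwise. Use the sample mean as $\hat\beta_C$ and the practical $\hat\beta_B$ of Section 3. Whp more than $\max(c,n-c)$ responses equal $\beta$. Then $\beta$ is the only fit with criterion zero, and $\hat\beta_L=\hat\beta_B=\hat\beta_H=\beta$. Both $\hat\beta_L$ and $\hat\beta_C$ are consistent, yet $\sqrt n(\hat\beta_H-\hat\beta_C)$ converges in distribution to $N(0,0.4)$.

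**Example 2.** Let $\mathbf x_i=(1,nz_i)^T$, where all the $z_i$ and $e_i$ are independent standard normal. Use LMS with $c=\lceil n/2\rceil$. The vector $(\hat\beta_{L,1}-\beta_1,\ n(\hat\beta_{L,2}-\beta_2))$ is the LMS fit of $e_i$ on $(1,z_i)$. It tends to zero because LMS is consistent for the Gaussian model (Kim and Pollard 1990). Take $\hat{\boldsymbol\beta}_A=\hat{\boldsymbol\beta}_B=\hat{\boldsymbol\beta}_L$ and $\hat{\boldsymbol\beta}_C=\hat{\boldsymbol\beta}_L+(0,n^{-1/2})^T$, all of which are consistent.

Now $\max_i|n^{-1/2}r_i(\hat{\boldsymbol\beta}_C)+z_i|\to0$, so $q(\hat{\boldsymbol\beta}_C)\to\infty$, while $q(\hat{\boldsymbol\beta}_L)\le|e|_{(c)}=O_P(1)$. Hence whp `hbreg` selects $\hat{\boldsymbol\beta}_L$, and $\sqrt n\|\hat{\boldsymbol\beta}_H-\hat{\boldsymbol\beta}_C\|=1$.

For iid errors, condition (E) cannot be weakened at all.

**Theorem 2.** Suppose the errors are iid, the model contains a constant, the data are in general position, and $\hat{\boldsymbol\beta}_L$ is consistent. If (E) fails, then there are $a>1$, a consistent $\hat{\boldsymbol\beta}_C$ and a high breakdown $\hat{\boldsymbol\beta}_A=\hat{\boldsymbol\beta}_B$ such that $\sqrt n(\hat{\boldsymbol\beta}_H-\hat{\boldsymbol\beta}_C)$ does not tend to zero in probability.

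**Proof.** Let $G$ be the distribution function of $|e_1|$, and let $\boldsymbol\iota$ be the coordinate vector of the intercept. Recall that $c=n/2+O(1)$. Condition (E) can fail in two ways.

First suppose $G(0)\ge1/2$. By the central limit theorem, with probability at least $1/2-o(1)$ there are $c$ zero errors, and then $q(\hat{\boldsymbol\beta}_L)=0$. Take $\hat{\boldsymbol\beta}_A=\hat{\boldsymbol\beta}_B=\hat{\boldsymbol\beta}_L$ and $\hat{\boldsymbol\beta}_C=\hat{\boldsymbol\beta}_L+t_n\boldsymbol\iota$, where $t_n\in[n^{-1/2},2n^{-1/2}]$ differs from every residual of $\hat{\boldsymbol\beta}_L$. Then $q(\hat{\boldsymbol\beta}_C)>0$, so $\sqrt n\|\hat{\boldsymbol\beta}_H-\hat{\boldsymbol\beta}_C\|\ge1$ on that event.

Next suppose the criterion is LMS and the medians of $G$ form an interval $[m_1,m_2]$ with $m_1<m_2$. Then $P(|e_1|\le m_1)=P(|e_1|<m_2)=1/2$. The central limit theorem gives $P(q(\boldsymbol\beta)\ge m_2)\to1/2$.

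Choose $w$ with $m_2<w<2m_2-m_1$. Since $G(w)>1/2$, one of the intervals $[-m_1,w]$ and $[-w,m_1]$ contains $e_1$ with probability greater than $1/2$. It has midpoint $z\ne0$ and half length $\rho<m_2$, so whp $q(\boldsymbol\beta+z\boldsymbol\iota)\le\rho$. Choose $a>1$ with $\sqrt a\,\rho<m_2$.

Let $\hat{\boldsymbol\beta}_A=\hat{\boldsymbol\beta}_B$ be the constant vector $\boldsymbol\beta+z\boldsymbol\iota$, which never breaks down. As in Hodges' construction, let $\hat{\boldsymbol\beta}_C$ equal $\boldsymbol\beta$ if $\|\hat{\boldsymbol\beta}_L-\boldsymbol\beta\|\le\delta_n$ and equal $\hat{\boldsymbol\beta}_L$ otherwise, where $\delta_n\to0$ so slowly that whp $\hat{\boldsymbol\beta}_C=\boldsymbol\beta$. Then $\hat{\boldsymbol\beta}_H-\hat{\boldsymbol\beta}_C=z\boldsymbol\iota$ with probability at least $1/2-o(1)$. □

## 5. CONCLUDING REMARKS

The two properties of `hbreg` have a common source. Contamination changes $d$ residuals arbitrarily and leaves the rest alone. With tight predictors, consistent estimation changes $o_P(n)$ residuals arbitrarily and moves the rest slightly. In both situations the exceptional cases can be deleted at the price of a shift in coverage, which gives (2) and (3).

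As in the original theorem, consistency of $\hat{\boldsymbol\beta}_L$ is a hypothesis, although $\hat{\boldsymbol\beta}_L$ need not be computed. The breakdown result holds for each sample size and needs no probability model. It guarantees that the estimator stays bounded under contamination, but not that its bias is small.
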